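# What Bayesian factorizations of big tables learn: a phase transition at logarithmic dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bayesian PARAFAC models have full support and are widely used to infer associations among many categorical variables. Their high-dimensional theory assumes that the true table has low rank. We study the posterior without this assumption, for both the standard and the sparse prior. With $n$ subjects and $p$ variables, the posterior acts as an optimal lossy code that spends $\log n$ nats on each subject. For every stationary ergodic sequence of dependent variables, the low-dimensional margins are estimated consistently if and only if the limit of $(\log n)/p$ is at least the Wyner common information per variable. The breakdown point is therefore at $p$ of order $\log n$. For independent pairs of symmetric binary variables, the posterior of Cramér's V below the threshold concentrates on a wrong value, which we give explicitly. For $p\gg\log n$, a finite-sample bound shows that the posterior recovers latent classes affecting many variables and erases the remaining local dependence.

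KEYWORDS: Bayesian; Common information; Contingency table; Dirichlet process; Latent class; PARAFAC; Posterior inconsistency; Rate distortion.

## 1 Introduction

Surveys, genetic studies and sequence data record many categorical variables on each subject. The resulting contingency table has far more cells than observations, but the quantities of interest are usually small, such as the association between two variables or the joint distribution of a few. A popular approach fits one flexible model to the whole table and reads these quantities from its posterior.

Let $y_i=(y_{i1},\ldots,y_{ip})^{T}\in\{1,\ldots,d\}^p$, $i=1,\ldots,n$, be independent draws from a probability tensor $\pi_0$. Dunson and Xing (2009) placed a Dirichlet process prior on the PARAFAC factorization

$$\pi=\sum_{h=1}^{\infty}\nu_h\,\lambda_h^{(1)}\otimes\cdots\otimes\lambda_h^{(p)}.\tag{1}$$

Every table has this form, and the posterior is consistent for fixed $p$. The model has become a standard tool for multiple imputation (Si and Reiter, 2013).

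Zhou, Bhattacharya, Herring and Dunson (2015) argued from a parameter count that the model breaks down when $p$ is comparable to $n$. They proposed a sparse version, sp-PARAFAC, in which most $\lambda_h^{(j)}$ equal a baseline. They proved contraction for $p\gg n$ when $\pi_0$ has bounded rank and $o(\log p)$ dependent variables, and they used the posterior of Cramér's V to find associations.

Many applications instead have a large number of local associations, such as those between neighboring positions in a sequence. Such tables need not have low rank. Johndrow, Bhattacharya and Dunson (2017) related rank to the support of a log-linear model. Austin (2020) and Eldan (2020) studied approximate decompositions into products, and Ahmed et al. (2026) bounded the dependence that a finite mixture can capture. These results concern the whole table and do not say what happens to its margins. Indeed, the empirical distribution has rank at most $n$ and estimates every two-way margin once $\log p=o(n)$. One might hope that the posterior, which can use $n$ classes, does as well.

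We show that it does not, and we describe what it does instead. Suppose that the variables form $p/2$ independent binary pairs, with uniform margins and Cramér's V equal to $\rho_0\in(0,1)$. If $(\log n)/p\to R$, the posterior of Cramér's V for the first pair concentrates at the solution $v$ of

$$g(v)=\min\{R,g(\rho_0)\},\qquad g(v)=\frac{1+\rho_0}{4}\,\phi\Big(\frac{2\sqrt v}{1+\rho_0}\Big),\tag{2}$$

where $\phi(t)=\{(1+t)\log(1+t)+(1-t)\log(1-t)\}/2$. Consistency for a single $2\times2$ table thus requires a sample size exponential in the number of unrelated variables analyzed with it. The sparse prior has the same limit as the standard one.

This is a special case of a sharp threshold for stationary ergodic sequences. Far beyond the threshold, a second theorem identifies the fitted table without any stationarity assumption.

Inconsistency of nonparametric Bayes procedures goes back to Diaconis and Freedman (1986). For mixtures, Miller and Harrison (2014) treated the number of clusters. Chandra, Canale and Dunson (2023) showed that Gaussian mixture partitions can degenerate when $p\to\infty$ with $n$ fixed. Here the target is a low-dimensional margin, the truth is in the support of the prior, and $n$ may be exponentially larger than $p$.

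## 2 Factor Models and Common Information

### 2.1 Model and prior

We use (1) with the prior of Zhou et al. (2015):

$$
\begin{gathered}
\lambda_h^{(j)}\mid\tau_h\sim(1-\tau_h)\delta_{\lambda_0^{(j)}}+\tau_h\,\mathrm{Diri}(a_1,\ldots,a_d),\qquad \tau_h\sim\mathrm{Beta}(1,\gamma),\\
\nu_h=V_h\prod_{l<h}(1-V_l),\qquad V_h\sim\mathrm{Beta}(1,\alpha),\qquad\alpha\sim\mathrm{Gamma}(a_\alpha,b_\alpha).
\end{gathered}\tag{3}
$$

The value $\gamma=0$ means $\tau_h\equiv1$, which is standard PARAFAC. We write $\bar a$ for the Dirichlet mean and call $\lambda_h=(\lambda_h^{(j)})_{j\le p}$ the *profile* of class $h$.

Let $z_i$ be the class of subject $i$, let $z$ be the induced partition of the subjects, and let $K$ be its number of classes. We number the occupied classes in order of appearance. By conjugacy (Ferguson, 1973; Antoniak, 1974), a posterior draw has the form

$$\pi=(1-w)\pi^++w\pi^-,\qquad\pi^+=\sum_{i=1}^n\omega_i\bigotimes_{j}\lambda_{z_i}^{(j)}.\tag{4}$$

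Given the data, $\alpha$ and the occupied classes, the quantities $\omega\sim\mathrm{Diri}(1,\ldots,1)$, $w\sim\mathrm{Beta}(\alpha,n)$ and $\pi^-$ are independent, and $\pi^-$ is a fresh prior draw given $\alpha$.

The conditional density of $\alpha$ is proportional to a $\mathrm{Gamma}(K+a_\alpha-1,b_\alpha)$ density times the decreasing function $\prod_{i=1}^{n-1}(\alpha+i)^{-1}$. Hence

$$E(w\mid\text{data and occupied classes})\le CK/n.\tag{5}$$

### 2.2 The induced coding problem

Let $H$, $I$ and $\mathrm{KL}$ denote entropy, mutual information and relative entropy, in nats. For a generic response vector $y=(y_j)$ and any random variable $V$, put

$$T(y\mid V)=\sum_jH(y_j\mid V)-H(y\mid V).$$

This is nonnegative, and it vanishes exactly when the variables are independent given $V$. Moreover,

$$I(y;V)+\sum_jH(y_j\mid V)=H(y)+T(y\mid V).\tag{6}$$

The left side is the cost of describing a subject by first giving a class and then coding each variable separately. A class label carries at most $\log n$ nats. We will show that the posterior asymptotically minimizes (6) under this constraint.

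Consider a sequence whose consecutive blocks of $b$ variables are stationary, and let $N$ range over multiples of $b$. Write $H_N=H(y_1,\ldots,y_N)$, $\bar H=\lim H_N/N$ and $H^\circ=b^{-1}\sum_{j\le b}H(y_j)$. For $r,R>0$ define

$$D(r)=\inf_N\ \inf\Big\{\frac1N\sum_{j\le N}H(y_j\mid V):I(y_1,\ldots,y_N;V)\le Nr\Big\},$$

$$F(R)=\inf_{0<r\le R}\{r+D(r)\}-\bar H,\qquad R_*=\inf\{R>0:F(R)=0\}.$$

Time sharing makes the inner infimum convex in $r$. Multiplied by $N$, it is subadditive in $N$, so the outer infimum is a limit. Thus $D$ and $F$ are convex, nonincreasing and continuous on $(0,\infty)$.

By (6), $0\le F\le H^\circ-\bar H$, and the choice $V=y$ shows that $R_*\le\bar H$. On $(0,R_*]$, $F$ is strictly decreasing and equals $R+D(R)-\bar H$. The definitions give

$$I(y_1,\ldots,y_N;V)\le NR\ \Longrightarrow\ I(y_1,\ldots,y_N;V)+\sum_{j\le N}H(y_j\mid V)\ge N\{\bar H+F(R)\}.\tag{7}$$

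The number $R_*$ is the least information per variable that makes the variables asymptotically conditionally independent. It is the rate version of Wyner's (1975) common information; see Yu and Tan (2022). The underlying trade-off is that of Gray and Wyner (1974), and Ver Steeg and Galstyan (2014) used a related criterion to construct latent variables. Banerjee et al. (2004) connected maximum likelihood for mixtures with rate distortion for the empirical distribution. Our concern is the posterior under (3), whose rate is determined by the sample size.

## 3 Posterior limits

### 3.1 Preliminaries

Probabilities and expectations refer jointly to the data $Y$, drawn from $\pi_0$, and to one draw from the posterior. The marginal likelihood is $m(Y)$. Let $\iota$ be an independent uniform index in $\{1,\ldots,n\}$. From now on, $y=(y_j)$ and $\lambda=(\lambda^{(j)})$ denote the response and the profile of subject $\iota$.

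The norm $\|\cdot\|$ is the $L_1$ norm. We write $\pi_B$ for the margin of $\pi$ on a set $B$ of variables. Cramér's V for variables $j\ne l$ under $\pi$ is $\rho_{jl}$, so that $(d-1)\rho_{jl}^2$ is the $\chi^2$ divergence of their joint law from the product of its margins. Put

$$e_N=\frac1{\lfloor p/N\rfloor}\sum_BE\|\pi_B-\pi_{0,B}\|,$$

where $B$ runs over the consecutive disjoint windows of length $N$.

We take $n\ge2$ and set $L=\log(np)$. Let $\psi(t)=t\log^2(e^2/t)$ for $0<t\le1$, with $\psi(0)=0$ and $\psi(t)=4$ for $t>1$. This function is concave and nondecreasing. Constants $c,C>0$ depend only on $d$, the fixed hyperparameters and the fixed size of the margins considered.

### 3.2 Assumptions

**(A0)** The quantities $d,a_1,\ldots,a_d,a_\alpha,b_\alpha$ and $\beta\in(0,1)$ are fixed. Either $\gamma=0$ (the *standard prior*) or $\beta p\le\gamma\le p^2$ (the *sparse prior*). The baseline $\lambda_0$ is uniform or consists of the empirical marginal frequencies.

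This covers both baselines of Zhou et al. (2015), their recommended choice $\gamma=\beta p$, and the choice $\gamma=\beta p^2$ in their theorem. We use one of two assumptions on the truth.

**(A1)** $\pi_0$ is the law of the first $p$ terms of a fixed sequence whose consecutive blocks of $b$ variables are stationary and ergodic. The variables are not mutually independent, and $b$ divides $p$.

Under (A1), $\bar H<H^\circ$. It follows that $F(R)<H^\circ-\bar H$ for every $R>0$.

**(A2)** There are a latent variable $x$ with $k\le n$ values and a partition of the variables into groups $G_1,\ldots,G_\kappa$ such that $\sum_{l\le\kappa}T(y_{G_l}\mid x)\le\eta p$.

Dependence between groups is unrestricted, and $k,\kappa,\eta$ may vary with $n$. If, given $x$, the variables form independent blocks of size $b$, then $\kappa=b$ and $\eta=0$. For a mixture of mixing Markov chains, take the residue classes modulo a large $\kappa$. Under (A2) define

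$$\theta_x^{(j)}=\Pr(y_j=\cdot\mid x),\qquad\pi^*=E\bigotimes_j\theta_x^{(j)}.$$

The table $\pi^*$ keeps the dependence due to $x$ and discards the rest.

### 3.3 Main results

**Theorem 3.1.** *Assume (A0) and (A1), and let $n\to\infty$ with $(\log n)/p\to R\in(0,\infty)$. Then $EK/n\to0$ and*

$$\frac1{np}E\log\frac{\prod_i\pi_0(y_i)}{m(Y)}\to F(R).$$

*(i) If $R\ge R_*$, then $e_N\to0$ for every $N$.*

*(ii) If $R<R_*$, then $\liminf e_N>0$ whenever $H_N/N-\bar H<F(R)$, and hence for all large $N$. In addition, $\log K/\log n\to1$ in probability. The profiles solve the coding problem at rate $R$: there are random variables $U=U_n$ with*

$$\frac{I(y;U)}p\to R,\qquad\frac1p\sum_jH(y_j\mid U)\to D(R),\qquad\frac1p\sum_jE\|\lambda^{(j)}-\Pr(y_j=\cdot\mid U)\|^2\to0.$$

For independent blocks, (ii) applies with $N=b$. Below the threshold, the posterior therefore uses $n^{1-o(1)}$ classes and still misestimates the distribution of one block. For binary pairs the error can be computed.

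**Theorem 3.2.** *Assume (A0). Let the variables form independent pairs, each with law $(1+\rho_0y_1y_2)/4$ on $\{-1,1\}^2$, where $0<\rho_0<1$. Then $R_*=g(\rho_0)$. If $(\log n)/p\to R\in(0,\infty)$, then $\rho_{12}$ converges in probability to the solution $v\in(0,\rho_0]$ of (2). In particular, if $R<R_*$, the coverage of every fixed-level equal-tailed credible interval for $\rho_{12}$ tends to zero.*

The next theorem is informative when $p\gg\log n$, and it allows $p\gg n$.

**Theorem 3.3.** *Assume (A0) with the sparse prior, and (A2). Put*

$$\delta=\eta+\frac{\kappa L}{p}+\frac{(\kappa+k)L}{n}.$$

*(a) With $x$ the true latent value of subject $\iota$,*

$$\frac1p\sum_jE\|\lambda^{(j)}-\theta_x^{(j)}\|^2\le C\psi(\delta).$$

*(b) Let $\mathcal B$ be a family of sets of at most $N$ variables, with each variable in at most $N$ sets. Then*

$$\frac1p\sum_{B\in\mathcal B}E\|\pi_B^+-\pi_B^*\|^2\le C\psi(\delta).$$

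*(c) If $k=1$, then (b) holds for $\pi$ itself. If also all true marginal probabilities are at least $\varepsilon_0$, then*

$$\frac1p\sum_jE\max_{l\ne j}\rho_{jl}^2\le C\varepsilon_0^{-2}\psi(\delta).$$

*If $k=1$ and both the baseline and the true margins are uniform, the last term of $\delta$ can be omitted.*

*For the standard prior, the left sides in (a)–(c) tend to zero, with $\pi$ in place of $\pi^+$ and $\varepsilon_0$ fixed, provided that $\delta\to0$ and $pL/n\to0$.*

The proofs are in the Appendix.

**Remark 3.4.** Part (a) is a robustness property. The posterior finds the true profile of a typical subject, with no separation condition, although conditional independence is false. Parts (b) and (c) show that this is all it finds in typical margins.

**Remark 3.5.** For $k>1$ and the sparse prior, (b) concerns the occupied classes in (4). It also holds for $\pi$ if the baseline is uniform and $p^{-1}\sum_j\|\theta_x^{(j)}-\lambda_0^{(j)}\|^2$ is bounded away from zero over all $x$. This follows from (5) and (21) below.

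## 4 Examples

### 4.1 Independent pairs

Table 1 evaluates (2). Its second row translates the rate into a sample size at $p=100$. The entries are values of the limit formula, and the theorem does not quantify their finite-sample accuracy.

**Table 1.** Limit of the posterior of Cramér's V when the true value is $0.5$.

| $R$ | 0.046 | 0.092 | 0.138 | $R_*=0.211$ |
|---|---|---|---|---|
| $e^{100R}$ | $10^2$ | $10^4$ | $10^6$ | $1.5\times10^9$ |
| $v$ | 0.13 | 0.25 | 0.36 | 0.50 |

### 4.2 Sparse associations

Suppose that the baseline and the true margins are uniform, and that the variables form independent blocks of size at most $\kappa$. Theorem 3.3(c) gives, for the sparse prior and all $n$ and $p$,

$$E\sum_j\max_{l\ne j}\rho_{jl}^2\le C\kappa\log(np)\log^2(2p).\tag{8}$$

Only polylogarithmically many variables can appear appreciably associated with another variable, however many truly are. Zhou et al. (2015) allow $o(\log p)$ dependent variables in their theorem and use four in their simulations. For $p$ polynomial in $n$, (8) shows that such recovery cannot extend beyond polylogarithmically many separate associations.

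### 4.3 Sequence data

For a two-sided stationary sequence, let $\mathcal T=\bigcap_l\sigma(y_j:j\le-l)$ be the tail $\sigma$-field, and put $\pi_B^{\mathcal T}=E\bigotimes_{j\in B}\Pr(y_j=\cdot\mid\mathcal T)$. Define $e_N^{\mathcal T}$ like $e_N$, with $\pi^{\mathcal T}$ in place of $\pi_0$.

**Corollary 4.1.** *Assume (A0) and (A1) with $b=1$. For every $N$,*

$$\lim_{R\downarrow0}\ \limsup_{n\to\infty,\ (\log n)/p\to R}e_N^{\mathcal T}=0.$$

*If $\mathcal T$ is trivial, then $e_N^{\mathcal T}\to0$ whenever $p/\log n\to\infty$, provided that $\log p=o(n)$ for the sparse prior and $pL=o(n)$ for the standard prior.*

The dependence that survives is that carried by the tail. In particular, an irreducible aperiodic Markov chain is fitted as a sequence of independent variables. The same distinction between pervasive and local dependence appears in item response theory, as essential independence (Stout, 1990) and tail measurability (Ellis and Junker, 1997).

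## 5 Discussion

Full support gives little protection when a table contains many local associations. Each subject has one class label, and the $\log n$ nats in that label are shared among all the associations. Sparsity makes a class cheaper to estimate but leaves this budget unchanged. The posterior then reports attenuated associations with high confidence, and synthetic data drawn from it inherit the attenuation. These results support models with several labels per subject (Johndrow et al., 2017) or with dependence inside classes (Lee and Gu, 2026).

We have not obtained a rate of convergence in Theorem 3.1, and we expect it to be slow. Theorem 3.3 does not cover the standard prior when $p$ is of order $n/\log n$ or larger. Finally, our results describe the exact posterior, which a sampler may take a long time to reach.

## Appendix

We repeatedly use Pinsker's inequality $\|Q-M\|^2\le2\,\mathrm{KL}(Q\|M)$ and the variational inequality

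$$E_Q\,\xi\le\mathrm{KL}(Q\|M)+\log E_M\,e^{\xi}.\tag{9}$$

### A.1 A basic inequality

We regard the posterior as a channel from the data to the partition, as in information-theoretic generalization bounds (Xu and Raginsky, 2017). Let $W=(z,\tau,\lambda_0)$, where $\tau=(\tau_h)_{h\le K}$, and let $Y_{<i}$ denote the first $i-1$ subjects. There are two forecasts of $y_{ij}$ given $(W,Y_{<i})$:

- $\mu_{ij}$ is its actual conditional law.
- $q_{ij}$ is its conditional law under the model, with $\lambda_0$ treated as fixed. Given $W$, it depends only on variable $j$ of the earlier members of class $z_i$.

Put $U=(\iota,W,Y_{<\iota})$, $\mu_j=\mu_{\iota j}$ and $q_j=q_{\iota j}$. Let $P_{z,\tau}$ be the actual law of $(z,\tau)$ and $\Pi_{z,\tau}$ its prior law. Define

$$s=\frac1p\sum_jE\,\mathrm{KL}(\mu_j\|q_j)+\frac{\mathrm{KL}(P_{z,\tau}\|\Pi_{z,\tau})}{np},\qquad t=\frac1nE\sum_{h\le K}\tau_h\le\frac{EK}{n}.$$

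Note that $H(\lambda_0)\le pd\log(n+1)$, and that $H(\lambda_0)=0$ for the uniform baseline.

**Proposition A.1.** *Under (A0), for every $\pi_0$ and every mixture $\tilde\pi$ of $k\le n$ product tables,*

$$nI(y;U)=I(Y;W)\le H(z)+n\log(p+1)+H(\lambda_0),\tag{10}$$

$$I(y;U)+\sum_jH(y_j\mid U)+ps-\frac{H(\lambda_0)}n\le-\frac{E\log m(Y)}n\le-E\log\tilde\pi(y)+\frac{CkpL}n,\tag{11}$$

$$\sum_jE\|q_j-\mu_j\|^2\le2ps,\qquad\sum_jE\|\lambda^{(j)}-q_j\|^2\le Cp\,\psi(s+t).\tag{12}$$

*For the sparse prior, $t\le C(s+1/p)$.*

The proof uses two lemmas, proved in Section A.6. The first is a prior mass bound of the usual kind (Barron, 1998).

**Lemma A.2.** *For all data, $m(Y)\ge e^{-CkpL}\prod_i\tilde\pi(y_i)$. For the sparse prior and $\tilde\pi=\bigotimes_j\lambda_0^{(j)}$, the factor $kp$ can be omitted.*

**Lemma A.3.** *Let $M$ be the joint law of a probability vector $\Lambda\sim(1-\tau)\delta_{\Lambda_0}+\tau\,\mathrm{Diri}(a)$, with $0<\tau\le1$, and $m$ independent draws from $\Lambda$. Let $q_r$ be the mean of $\Lambda$ under $M$ given the first $r-1$ draws. If $\mathrm{KL}(Q\|M)\le\Delta$, then*

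$$\sum_{r\le m}E_Q\|\Lambda-q_r\|^2\le Cm\,\psi\{(\Delta+\tau)/m\}.$$

*Proof of Proposition A.1.* The equality in (10) is the chain rule for independent subjects. Given $(z,\lambda_0)$, the posterior draw $\tau$ depends on $Y$ only through the numbers of non-baseline variables in the occupied classes. There are at most $n$ such numbers, each with $p+1$ possible values. This proves (10).

By Bayes' formula, the posterior density of $(z,\tau)$ with respect to its prior is $\prod_{i,j}q_{ij}(y_{ij})/m(Y)$. Taking expected logarithms gives

$$-E\log m(Y)=I(Y;z,\tau)+\mathrm{KL}(P_{z,\tau}\|\Pi_{z,\tau})+n\sum_j\{H(y_j\mid U)+E\,\mathrm{KL}(\mu_j\|q_j)\}.$$

Since $I(Y;z,\tau)\ge I(Y;W)-H(\lambda_0)$, this identity and Lemma A.2 give (11).

The first part of (12) is Pinsker's inequality. For the second, condition on $W$ and fix a class $h$, of size $n_h$, and a variable $j$. Let $Q$ and $M$ be the actual and the model laws of $\lambda_h^{(j)}$ and $(y_{ij}:z_i=h)$. The conditional law of $\lambda_h^{(j)}$ given these entries is the same under both. The chain rule and convexity therefore give

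$$\mathrm{KL}(Q\|M)\le\Delta_{hj}:=\sum_{i:z_i=h}E\{\mathrm{KL}(\mu_{ij}\|q_{ij})\mid W\}.$$

Apply Lemma A.3 and sum over $h$ and $j$. We have $\sum_{h,j}n_h=np$ and $E\sum_{h,j}(\Delta_{hj}+\tau_h)\le np(s+t)$, so concavity of $\psi$ gives (12).

Under the sparse prior, $\Pr(\tau_h>u)\le e^{-\gamma u}$, so $e^{\gamma\tau_h/2}$ has prior mean at most $2$. By (9), $\gamma nt/2\le nps+n\log2$, which is the last claim. ∎

Call a subject a *leader* if it is the first member of its class. Let $A$ be the event that $\iota$ is a leader. This event is determined by $U$, and $\Pr(A)=EK/n$. On $A$,

$$q_j=(1-\tau_{z_\iota})\lambda_0^{(j)}+\tau_{z_\iota}\bar a.\tag{13}$$

### A.2 Proof of Theorem 3.1

*Step 1: a comparison mixture.* We use the source coding theorem (Gallager, 1968, §9.8; Berger, 1971, §7.2). Consider a stationary ergodic source with finite source and reproduction alphabets, a finite additive loss, and informational distortion-rate function $\tilde D$. For $r''>r>0$ and $\varepsilon>0$, there are a length $N$ and a codebook of at most $e^{Nr''}$ words whose expected minimum loss is at most $N\{\tilde D(r)+\varepsilon\}$.

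Fix $\varepsilon>0$. Choose $0<r<r''<r'<R$ with $r'\le r+\varepsilon$ and $r+D(r)\le\bar H+F(R)+\varepsilon$. Take a finite set of positive probability vectors such that every probability vector $\mu$ has a member $\xi\ge e^{-\varepsilon/4}\mu$. Reproduce each variable by a member $\xi$ of this set, with loss $-\log\xi(y_j)$, and treat blocks as source letters. Rounding $\Pr(y_j=\cdot\mid V)$ shows that $\tilde D\le D+\varepsilon/4$. We obtain a code of some length $N$, with rate at most $r''$ and expected loss at most $N\{D(r)+\varepsilon/2\}$.

Concatenate this code starting from each of the offsets $0,b,\ldots,N-b$, and pad the ends with uniform vectors. For large $p$ this produces $k\le e^{pr'}$ product tables. Let $\ell(y)$ be the least loss among them. It is at most the average over offsets of the least loss at each offset, and $\ell/p$ is bounded. The ergodic theorem gives

$$E\{\ell(y)/p-D(r)-\varepsilon\}_+\to0.\tag{14}$$

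Use the uniform mixture of these tables in (11). Since $r'<R$, we have $kL/n\to0$. As $\varepsilon$ is arbitrary, the middle term of (11) is at most $p\{\bar H+F(R)+o(1)\}$.

On the other hand, $H(z)\le n\log n$, so (10) gives $I(y;U)\le p\{R+o(1)\}$. By (7) and continuity of $F$, the two bounds match. This proves the limit of the marginal likelihood, and also

$$s\to0,\qquad\frac1p\Big\{I(y;U)+\sum_jH(y_j\mid U)\Big\}\to\bar H+F(R).\tag{15}$$

*Step 2: there are few leaders.* Put $f=\Pr(A)$. A partition is specified by its set of leaders and by the leader of each remaining subject. Hence $H(z)\le n\log2+n(1-f)\log n$, and

$$I(y;U)\le p\{(1-f)R+o(1)\}.\tag{16}$$

We next bound the loss of the forecast (13). The baseline converges in probability, uniformly in $j$, to a fixed $b$-periodic sequence $\bar\lambda_0^{(j)}$. For $\varepsilon'>0$, the ergodic averages

$$-\frac1p\sum_j\log\big[\{(1-u)\bar\lambda_0^{(j)}+u\bar a\}(y_j)+\varepsilon'\big]$$

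converge uniformly in $u\in[0,1]$, because they are uniformly Lipschitz in $u$. Their limits are at least $H^\circ-\log(1+d\varepsilon')$. Losses are nonnegative and $\varepsilon'$ is arbitrary, so

$$-\frac1pE\Big\{1_A\sum_j\log q_j(y_j)\Big\}\ge fH^\circ-o(1).\tag{17}$$

Let $V$ consist of $U$ and, on $A$ only, the index of the best codeword from Step 1. By (16),

$$I(y;V)\le I(y;U)+fpr'\le p\{R+o(1)\}.$$

Given $V$, we may forecast with that codeword on $A$ and with $(q_j)$ off $A$. The resulting expected loss is an upper bound for $\sum_jH(y_j\mid V)$. The expected loss of using $(q_j)$ everywhere is at most $\sum_jH(y_j\mid U)+ps$. Applying (7) to $V$ and using (14), (15) and (17), we get

$$\bar H+F(R)\le\bar H+F(R)-f\{H^\circ-r'-D(r)-\varepsilon\}+o(1).$$

The expression in braces is at least $H^\circ-\bar H-F(R)-3\varepsilon$, which is positive for small $\varepsilon$. Hence $f=EK/n\to0$. By (5) and (12),

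$$Ew\to0,\qquad\frac1p\sum_jE\|\lambda^{(j)}-\mu_j\|^2\to0.\tag{18}$$

*Step 3: consistency.* For any set $B$ of at most $N$ variables,

$$E\|\pi_B-\pi_{0,B}\|\le2Ew+\frac C{\sqrt n}+\sum_{j\in B}E\|\lambda^{(j)}-\mu_j\|+\sqrt{2T(y_B\mid U)}.\tag{19}$$

To see this, first use (4) to replace $\pi_B$ by $n^{-1}\sum_i\bigotimes_{j\in B}\lambda_{z_i}^{(j)}$. Then replace each $\lambda_{z_i}^{(j)}$ by $\mu_{ij}$. By Pinsker's inequality, replacing $\bigotimes_{j\in B}\mu_{ij}$ by the law of $y_{iB}$ given $(W,Y_{<i})$ costs at most the last term. The average of these laws differs from the empirical table by an average of bounded martingale differences, whose expected norm is $O(n^{-1/2})$. The empirical table is within the same order of $\pi_{0,B}$.

If $R\ge R_*$, then (6) and (15) give $T(y\mid U)=o(p)$. For disjoint windows, $\sum_BT(y_B\mid U)\le T(y\mid U)$. Averaging (19) and using (18) proves (i).

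*Step 4: inconsistency.* Let $R<R_*$. If $I(y;U)/p\le R'<R$ along a subsequence, then (7) and (15) give $F(R')\le F(R)$, which is false. Hence $I(y;U)/p\to R$, and (15) gives $p^{-1}\sum_jH(y_j\mid U)\to D(R)$. Together with (18), this proves the three limits in (ii).

Since $H(z)\le\log n+nE\log K$, (10) now gives $E\log K\ge\{1-o(1)\}\log n$. As $K\le n$, it follows that $\log K/\log n\to1$ in probability.

Suppose that $H_N/N-\bar H<F(R)$ and that $e_N\to0$ along a subsequence. Choose a window $B$ uniformly, put $V=(\lambda^{(j)})_{j\in B}$, and draw $y'$ from the product table with these margins. By compactness, $(V,y')$ converges in law along a further subsequence. In the limit:

- $y'$ has the true window law, because $e_N\to0$ and $Ew\to0$.
- $T(y'\mid V)=0$, by construction.
- $\sum_jH(y_j'\mid V)=ND(R)$, by (18) and uniform continuity of entropy.

By (6), $I(y';V)=H_N-ND(R)<NR$, while $I(y';V)+\sum_jH(y_j'\mid V)=H_N<N\{\bar H+F(R)\}$. This contradicts (7). ∎

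### A.3 Proof of Theorem 3.2

The common information of this source is due to Wyner (1975), and its Gray–Wyner region to Yu (2023). We need uniqueness of the optimizer, so we give a direct argument. It uses the series expansion from Bonami's (1970) two-point inequality.

Fix $v\in(0,\rho_0)$, put $u=\sqrt v$, and let

$$Q_\pm(y_1,y_2)=\{1\pm u(y_1+y_2)+\rho_0y_1y_2\}/4.$$

Write $P_\sigma=(1+\sigma y_1y_2)/4$. The table $Q_+$ is positive and symmetric, with covariance $\rho_0-v>0$. Hence $Q_+\propto f_*(y_1)f_*(y_2)P_\sigma$ for some $\sigma\in(0,1)$, where

$$f_*(y)=1+a_*y,\qquad2\,\mathrm{artanh}\,a_*=\mathrm{artanh}\frac{2u}{1+\rho_0}.$$

Its margins are proportional to $f_*^q$, with $q=\mathrm{artanh}(u)/\mathrm{artanh}(a_*)$. We have $1<q<2$, because $u<2u/(1+\rho_0)<2u/(1+u^2)$.

We claim that $Q_+$ and $Q_-$ are the only minimizers of the continuous function

$$\Psi(Q)=\mathrm{KL}(Q\|P_\sigma)-q^{-1}\{\mathrm{KL}(Q_1\|\mathrm{unif})+\mathrm{KL}(Q_2\|\mathrm{unif})\},$$

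where $Q_1,Q_2$ are the margins of $Q$. Write their densities with respect to the uniform law as $f_1^q$ and $f_2^q$. By (9),

$$\Psi(Q)\ge-\log\langle f_1,f_2\rangle,\qquad\langle f_1,f_2\rangle=E_{P_\sigma}f_1(y_1)f_2(y_2),$$

with equality exactly when $Q\propto f_1f_2P_\sigma$. The form $\langle\cdot,\cdot\rangle$ is an inner product. For $f=1+ay$ with $|a|\le1$,

$$\frac{\langle f,f\rangle}{(E_{\mathrm{unif}}f^q)^{2/q}}=\frac{1+\sigma a^2}{S(a^2)},\qquad S(\xi)=\Big\{\sum_{l\ge0}\binom q{2l}\xi^l\Big\}^{2/q}.$$

The coefficients are positive and $2/q>1$, so $S$ is strictly convex. An interior stationary point of an affine function divided by $S$ is therefore the unique maximizer of that ratio.

The margin of $Q_+$ is proportional both to $f_*^q$ and to $f_*(y)(1+\sigma a_*y)$. Thus $f_*^{q-1}\propto1+\sigma a_*y$, which is the stationarity equation at $a_*$. By the Cauchy–Schwarz inequality, $\langle f_1,f_2\rangle$ is maximal only when $f_1=f_2\propto1\pm a_*y$. This proves the claim.

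For any $V$, let $Q^B$ be the conditional law of pair $B$ given $V$. Up to an additive constant, $E\Psi(Q^B)$ equals $I(y_B;V)+q^{-1}\sum_{j\in B}H(y_j\mid V)$. Independence of the pairs gives $\sum_BI(y_B;V)\le I(y;V)$.

Now $P_{\rho_0}=(Q_++Q_-)/2$. Taking $V$ to be the vector of mixing signs gives information $g(v)$ and conditional entropy $D_v=\log2-\phi(u)$ per variable, and it minimizes each $E\Psi(Q^B)$. For general $V$, it follows that

$$0\le\frac1p\sum_BE\{\Psi(Q^B)-\min\Psi\}\le\frac{I(y;V)}p-g(v)+\frac1q\Big\{\frac1p\sum_jH(y_j\mid V)-D_v\Big\}.\tag{20}$$

Hence $D\{g(v)\}=D_v$. By (6), $g(v)+D_v-\bar H$ is half the mutual information of $Q_+$. This is positive for $v<\rho_0$ and tends to zero as $v\uparrow\rho_0$. Since $r+D(r)$ is convex and at least $\bar H$, we obtain $R_*=g(\rho_0)$.

The joint law of the data and the posterior draw is invariant under permutations of the pairs. For $R\ge R_*$, the theorem therefore follows from Theorem 3.1(i).

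For $R=g(v)<R_*$, take $V=U$. The right side of (20) tends to zero by Theorem 3.1(ii). By compactness, the conditional law of a random pair approaches $\{Q_+,Q_-\}$ in probability. By (18) and the invariance, the pair of means of $\lambda^{(1)}$ and $\lambda^{(2)}$ approaches $\{(u,u),(-u,-u)\}$ in probability. Thus, by (4), the mean of $y_1y_2$ under $\pi$ tends to $v$. Applying (19) to single variables shows that both margins tend to the uniform law. Hence $\rho_{12}\to v$. ∎

### A.4 Proof of Theorem 3.3

Attach a true latent value $x_i$ to each subject, and put $x=x_\iota$. Given $Y$, the posterior draw is independent of these values. For any $V$ and any group $G$,

$$\sum_{j\in G}I(y_j;V\mid x)=I(y_G;V\mid x)+T(y_G\mid x)-T(y_G\mid x,V).$$

Summing over the groups gives

$$\sum_jI(y_j;V\mid x)\le\kappa I(y;V\mid x)+\eta p.\tag{$*$}$$

Since $U$ and $x$ are independent given $y$, we have $I(y;U\mid x)\le I(y;U)$. By (10), $\sum_jI(y_j;U\mid x)\le Cp\delta$.

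Apply (11) to $\pi^*$, for which $-E\log\pi^*(y)\le\log k+\sum_jH(y_j\mid x)$. The identity

$$H(y_j\mid U)-H(y_j\mid x)=I(y_j;x\mid U)-I(y_j;U\mid x)$$

then yields $ps+\sum_jI(y_j;x\mid U)\le Cp\delta$. By Pinsker's inequality, both $\mu_j$ and $\theta_x^{(j)}$ have total mean squared distance at most $Cp\delta$ from $\Pr(y_j=\cdot\mid U,x)$. With (12), this gives, for either prior,

$$s\le C\delta,\qquad\sum_jE\|q_j-\theta_x^{(j)}\|^2\le Cp\delta,\qquad\sum_jE\|\lambda^{(j)}-\theta_x^{(j)}\|^2\le Cp\,\psi(\delta+t).\tag{$**$}$$

*The sparse prior.* Here $t\le C(s+1/p)\le C\delta$, which proves (a).

For (b), compare $\pi_B^+$ with $\sum_i\omega_i\bigotimes_{j\in B}\theta_{x_i}^{(j)}$. Their expected squared distance is at most $N\sum_{j\in B}E\|\lambda^{(j)}-\theta_x^{(j)}\|^2$. The latter table has expected squared distance at most $C/n$ from $\pi_B^*$, and it equals $\pi_B^*$ if $k=1$. Summing over $\mathcal B$ proves (b).

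By (13) and $(**)$,

$$E\Big\{1_A\sum_j\|\lambda_0^{(j)}-\theta_x^{(j)}\|^2\Big\}\le Cp\delta+8pt\le Cp\delta.\tag{21}$$

Now let $k=1$, and put $\Gamma_j=\sum_h\nu_h\|\lambda_h^{(j)}-\theta^{(j)}\|^2$, the sum being over all classes. The occupied classes contribute at most $Cp\psi(\delta)$ to $E\sum_j\Gamma_j$. By (5), the others contribute at most

$$C\,E\Big[\frac Kn\Big\{\sum_j\|\lambda_0^{(j)}-\theta^{(j)}\|^2+\frac{4p}{1+\gamma}\Big\}\Big],$$

which is at most $Cp\min(\delta,1)$ by (21). Hence $E\sum_j\Gamma_j\le Cp\psi(\delta)$. Since $\|\pi_B-\pi_B^*\|^2\le N\sum_{j\in B}\Gamma_j$, part (b) holds for $\pi$.

Under $\pi$, variables $j$ and $l$ are independent given the class. Data processing for the $\chi^2$ divergence gives $\rho_{jl}^2\le\Gamma_j/\min_c\pi_{\{j\}}(c)$. If $\Gamma_j\le\varepsilon_0^2/4$, the denominator is at least $\varepsilon_0/2$. Otherwise we use $\rho_{jl}\le1$. In both cases $\max_l\rho_{jl}^2\le4\Gamma_j/\varepsilon_0^2$, which proves (c).

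When $k=1$, the last term of $\delta$ arose only from $H(\lambda_0)$ and from Lemma A.2. In the uniform case $H(\lambda_0)=0$ and the second statement of that lemma applies, so the term can be omitted.

*The standard prior.* Here $t=EK/n$. By $(**)$, (5) and the arguments above, it suffices to show that $EK/n\to0$. Let $K_1$ and $K_2$ count the classes of size one and of size at least two.

Put $\mathcal G=\sigma(W,x_1,\ldots,x_n)$ and $\tilde\mu_{ij}=\Pr(y_{ij}=\cdot\mid\mathcal G)$. Apply $(*)$ to subject $i$ with $V=(W,(x_l)_{l\ne i})$. Since $\sum_iI(y_i;W\mid x_1,\ldots,x_n)\le I(Y;W)$, Pinsker's inequality gives

$$\sum_{i,j}E\|\tilde\mu_{ij}-\theta_{x_i}^{(j)}\|^2\le Cnp\delta.\tag{22}$$

Let $l<i$ be the first two members of a class. Then $q_{lj}=\bar a$ and $q_{ij}(1)=\{a_1+1(y_{lj}=1)\}/(1+\sum_ca_c)$. Therefore

$$E\{\|q_{ij}-\theta_{x_i}^{(j)}\|^2\mid\mathcal G\}\ge\mathrm{var}\{q_{ij}(1)\mid\mathcal G\}\ge c\,\tilde\mu_{lj}(1)\{1-\tilde\mu_{lj}(1)\}.$$

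So either the left side or $\|\tilde\mu_{lj}-q_{lj}\|^2$ is at least a positive constant. Summing over these classes and over $j$, and using $(**)$ and (22), gives $EK_2\le Cn\delta$. Singletons are controlled by the following lemma.

**Lemma A.4.** *For the standard prior and any data, with $J=K_2+1$, the posterior probability that $K_1>C\{J\log(en/J)+p\log n\}$ is at most $1/n$.*

Since $EJ/n\to0$ and $pL/n\to0$, Jensen's inequality gives $EK_1/n\to0$. ∎

### A.5 Proof of Corollary 4.1

Fix $\varepsilon>0$ and put $H_{\mathcal T}=H(y_0\mid\mathcal T)$. By reverse martingale convergence, there is $\kappa$ with $H(y_0\mid y_j,\ j\le-\kappa)\ge H_{\mathcal T}-\varepsilon$. For each residue class $G$ modulo $\kappa$, the chain rule gives $H(y_G)\ge|G|(H_{\mathcal T}-\varepsilon)$. If $\mathcal T$ is trivial, this is (A2) with $k=1$ and $\eta=\varepsilon$. Theorem 3.3, with $\varepsilon$ tending slowly to zero, gives the second assertion.

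In general, choose a finite-valued $\mathcal T$-measurable $\zeta_0$ with $H(y_0\mid\zeta_0)\le H_{\mathcal T}+\varepsilon$. The shifts $\zeta_j$ of any such variable form a process of entropy rate zero (Rokhlin and Sinai, 1961). Hence a set of $e^{o(p)}$ strings contains $(\zeta_1,\ldots,\zeta_p)$ with probability tending to one. Let $x$ be this string when it lies in the set, and an extra symbol otherwise.

Then $H(x)=o(p)$, and $H(y_j\mid x)\le H_{\mathcal T}+\varepsilon+o(1)$ uniformly in $j$. Thus (A2) holds with $\eta=2\varepsilon+o(1)$ and $k=n^{o(1)}$, so that $\limsup\delta\le2\varepsilon+\kappa R$. Since $x$ is $\mathcal T$-measurable,

$$E\,\mathrm{KL}\{\Pr(y_j=\cdot\mid\mathcal T)\,\|\,\theta_x^{(j)}\}=H(y_j\mid x)-H_{\mathcal T}\le\varepsilon+o(1).$$

Theorem 3.1 gives $t\to0$ and $Ew\to0$ for both priors. By $(**)$ and the proof of Theorem 3.3(b),

$$\limsup\,(e_N^{\mathcal T})^2\le C\psi(2\varepsilon+\kappa R)+C\varepsilon.$$

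Let $R\downarrow0$ and then $\varepsilon\downarrow0$. ∎

### A.6 Proofs of the lemmas

*Proof of Lemma A.2.* Let $\xi$ be a probability vector and $0<u\le1/2$. The set $\{\Lambda\ge(1-u)\xi\}$ contains a region of volume $cu^{d-1}$ on which all coordinates are at least $u/(2d)$. Hence

$$\mathrm{Diri}(a)\{\Lambda\ge(1-u)\xi\}\ge u^C.\tag{23}$$

Write $\tilde\nu_h$ and $\tilde\lambda_h$ for the parameters of $\tilde\pi$. A class has no baseline variables with probability $\prod_{i\le p}i/(\gamma+i)\ge(1+\gamma)^{-p}$. So, with prior probability at least $e^{-CkpL}$, we have $\lambda_h^{(j)}\ge\{1-1/(2np)\}\tilde\lambda_h^{(j)}$ for all $h\le k$ and all $j$.

For $\alpha\in[1,2]$, the density of $(\nu_1,\ldots,\nu_k)$ is at least $1-\sum_{h\le k}\nu_h$. Therefore the event

$$0\le\nu_h-\{1-1/(2n)\}\tilde\nu_h\le1/(4nk)\quad\text{for all }h\le k$$

has prior probability at least $c(4nk)^{-k}/n$. On the intersection of these two independent events, $\pi\ge(1-1/n)\tilde\pi$ in every cell. This proves the first assertion. For the second, use the event that the first class equals the baseline, which has probability $\gamma/(\gamma+p)\ge c$. ∎

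*Proof of Lemma A.3.* Put $u=\Delta+\tau$. The claim is trivial if $u\ge m$, so assume $u<m$ and let $\ell=\log(e^2m/u)$.

Under $M$, let $\Lambda'$ be a conditionally independent copy of $\Lambda$ given the first $r-1$ draws. Compare both with the empirical distribution of those draws. Hoeffding's inequality and the Cauchy–Schwarz inequality give $E_M\exp(cr\|\Lambda-\Lambda'\|^2)\le C$, a bound that is trivial for $r=1$. Also, $\Lambda\ne\Lambda'$ with probability at most $2\tau$. By Jensen's and Hölder's inequalities,

$$E_M\exp\{cr\|\Lambda-q_r\|^2/\ell\}\le E_M\exp\{cr\|\Lambda-\Lambda'\|^2/\ell\}\le1+C\tau^{1-1/\ell}\le1+Cu.$$

The last step uses $\tau\le u$ and $u^{-1/\ell}\le e$. By (9), $E_Q\|\Lambda-q_r\|^2\le\min(4,Cu\ell/r)$. The sum over $r\le m$ is at most $Cu\ell^2=Cm\psi(u/m)$. ∎

*Proof of Lemma A.4.* A partition with class sizes $n_1,\ldots,n_K$ has prior probability $A_K\prod_h(n_h-1)!/(n-1)!$, where

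$$A_K=\int\alpha^{K-1}\prod_{i=1}^{n-1}\frac i{\alpha+i}\,d\Pi(\alpha).$$

Let $z$ have $r\ge2$ singletons, and merge them into one class to obtain a partition $z'$ with $J$ classes. By (23) with $\xi=\bar a$ and $u=1/n$, the marginal likelihood of $z$ is at most $n^{Cp}$ times that of $z'$. The ratio of the prior probabilities is $A_{J+r-1}/\{(r-1)!\,A_J\}$.

Considering $\alpha\ge r$ and $\alpha<r$ separately shows that $e^{-b_\alpha\alpha/2}\prod_{i=1}^{r-1}\alpha/(\alpha+i)\le e^{-cr}$. Consequently,

$$\frac{A_{J+r-1}}{(r-1)!}\le\int\alpha^{J-1}\prod_{i=1}^{r-1}\frac\alpha{\alpha+i}\,d\Pi(\alpha)\le e^{-cr}(CJ)^J.$$

Restricting the integral to $\alpha\in[J,J+1]$ gives $A_J\ge(cJ)^J\big/\binom{n+J}{J+1}$. The posterior odds of $z$ against $z'$ are therefore at most

$$\exp\{-cr+CJ\log(en/J)+Cp\log n\}.$$

On the event in the lemma, this is at most $n^{-2}$ if the constant there is large enough. Each $z'$ arises from at most $n$ partitions $z$, and summing over $z$ completes the proof. ∎

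## References

Ahmed, M., Fan, Y.-T., Venkateswara, H., and Patterson, M. (2026), "Latent-kernel discrete flow maps for few-step generation," arXiv:2607.27529.

Antoniak, C. (1974), "Mixtures of Dirichlet processes with applications to Bayesian nonparametric problems," *The Annals of Statistics*, 2, 1152–1174.

Austin, T. (2020), "Multi-variate correlation and mixtures of product measures," *Kybernetika*, 56, 459–499.

Banerjee, A., Dhillon, I., Ghosh, J., and Merugu, S. (2004), "An information theoretic analysis of maximum likelihood mixture estimation for exponential families," *International Conference on Machine Learning*.

Barron, A. (1998), "Information-theoretic characterization of Bayes performance and the choice of priors in parametric and nonparametric problems," in *Bayesian Statistics 6*, Oxford University Press.

Berger, T. (1971), *Rate Distortion Theory*, Prentice-Hall.

Bonami, A. (1970), "Étude des coefficients de Fourier des fonctions de $L^p(G)$," *Annales de l'Institut Fourier*, 20, 335–402.

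Chandra, N., Canale, A., and Dunson, D. (2023), "Escaping the curse of dimensionality in Bayesian model-based clustering," *Journal of Machine Learning Research*, 24.

Diaconis, P., and Freedman, D. (1986), "On the consistency of Bayes estimates," *The Annals of Statistics*, 14, 1–26.

Dunson, D., and Xing, C. (2009), "Nonparametric Bayes modeling of multivariate categorical data," *Journal of the American Statistical Association*, 104, 1042–1051.

Eldan, R. (2020), "Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation," *Probability Theory and Related Fields*, 176, 737–755.

Ellis, J., and Junker, B. (1997), "Tail-measurability in monotone latent variable models," *Psychometrika*, 62, 495–523.

Ferguson, T. (1973), "A Bayesian analysis of some nonparametric problems," *The Annals of Statistics*, 1, 209–230.

Gallager, R. (1968), *Information Theory and Reliable Communication*, Wiley.

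Gray, R., and Wyner, A. (1974), "Source coding for a simple network," *Bell System Technical Journal*, 53, 1681–1721.

Johndrow, J., Bhattacharya, A., and Dunson, D. (2017), "Tensor decompositions and sparse log-linear models," *The Annals of Statistics*, 45, 1–38.

Lee, S., and Gu, Y. (2026), "Beyond local independence: High-dimensional latent class graphical models with shared block structure," arXiv:2606.29631.

Miller, J., and Harrison, M. (2014), "Inconsistency of Pitman–Yor process mixtures for the number of components," *Journal of Machine Learning Research*, 15, 3333–3370.

Rokhlin, V., and Sinai, Ya. (1961), "Construction and properties of invariant measurable partitions," *Doklady Akademii Nauk SSSR*, 141, 1038–1041.

Si, Y., and Reiter, J. (2013), "Nonparametric Bayesian multiple imputation for incomplete categorical variables in large-scale assessment surveys," *Journal of Educational and Behavioral Statistics*, 38, 499–521.

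Stout, W. (1990), "A new item response theory modeling approach with applications to unidimensionality assessment and ability estimation," *Psychometrika*, 55, 293–325.

Ver Steeg, G., and Galstyan, A. (2014), "Discovering structure in high-dimensional data through correlation explanation," *Advances in Neural Information Processing Systems*, 27.

Wyner, A. (1975), "The common information of two dependent random variables," *IEEE Transactions on Information Theory*, 21, 163–179.

Xu, A., and Raginsky, M. (2017), "Information-theoretic analysis of generalization capability of learning algorithms," *Advances in Neural Information Processing Systems*, 30.

Yu, L. (2023), "Gray–Wyner and mutual information regions for doubly symmetric binary sources and Gaussian sources," *IEEE Transactions on Information Theory*, 69.

Yu, L., and Tan, V. (2022), "Common information, noise stability, and their extensions," arXiv:2211.01788.

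Zhou, J., Bhattacharya, A., Herring, A., and Dunson, D. (2015), "Bayesian factorizations of big sparse tensors," *Journal of the American Statistical Association*, 110, 1562–1576; arXiv:1306.1598.
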